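\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bx}{\bm{x}}
\newcommand{\E}{\mathrm{E}_{\mathrm{post}}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\Large A Short Proof of the Relation Matching}

{\Large the Posterior Mean and the Posterior Mode}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multiplying a prior by a factor moves the posterior mean of an estimand, and
penalizing the likelihood by the same factor moves its MLE.
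Yanagimoto and Miyata showed that the two shifts agree up to $O(1/n^2)$.
We give a short, self-contained proof.
The estimand is written locally as a constant plus the inner product of a vector
field with the score, and the relation follows from integration by parts.
The proof uses no Laplace expansion and no Gaussian integral, and the
coefficient of $1/n$ need not be calculated.
\end{abstract}

\noindent
{\bf AMS 2020 subject classification}: Primary 62F15; secondary 62F12

\noindent
{\bf Keywords}: Conditional MLE, integration by parts, matching prior,
posterior mean, posterior mode

\section{Introduction}

The posterior mean and the posterior mode are two familiar ways of deriving an
estimator from a prior.
Consider a sampling density $p(\bx|\theta)$, $\theta\in\Theta\subset\mathbb{R}^d$,
for a sample of size $n$, with the maximum likelihood estimator (MLE)
$\hat\theta_{ML}$.
Take two prior functions $\pi_r$ and $\pi_N$, and put $\pi_A=\pi_r\pi_N$.
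Denote by $\hat\theta_r$ the maximizer of $p(\bx|\theta)\pi_r(\theta)$, and by
$\E^A$ and $\E^N$ the posterior means under $\pi_A$ and $\pi_N$.
The main theorem of Yanagimoto and Miyata (2024, Theorem 2.1) states that a
smooth estimand $g$ in a regular model satisfies
\begin{equation}
\E^A[g]-g(\hat\theta_r)\,=\,\E^N[g]-g(\hat\theta_{ML})+O(1/n^2),
\label{main}
\end{equation}
provided that
\begin{equation}
\hat\theta_r-\hat\theta_{ML}\,=\,O(1/n).
\label{close}
\end{equation}
They used this relation to construct a posterior mean close to the conditional MLE.

The purpose of this note is to prove \eqref{main} by elementary calculus.
The original proof rests on Theorem 5 of Miyata (2004), a second-order Laplace
expansion about an asymptotic mode, and nearly all of the analysis lies in that
theorem.
The related comparisons of Okudo and Yano (2023) and Yano (2026), which are
stated with errors of smaller order than $1/n$, also pass through explicit
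expansions of the estimators.
We instead divide $g-g(\hat\theta_{ML})$ by the score.
The quotient is a vector field that does not involve any prior, and this one
field handles both posterior means and the posterior mode.
Division of this kind, followed by integration by parts, is a classical device
for integrals with a large parameter (Bleistein, 1966; H\"ormander, 1983,
Section 7.7).
Our contribution is its use to prove \eqref{main}.

This route has three merits.
It calls on no asymptotic theorem.
It never compares a posterior with a normal distribution, so no half-integer
powers of $n$ arise.
It also shows why \eqref{main} holds: the factor $\pi_r$ enters the mean and the
mode through the same function.

Section 2 gives the regularity conditions and the whole proof.
Two examples follow in Section 3, and brief extensions in Section 4.
The last section compares the argument with earlier ones.

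\section{Regularity conditions and the main result}

We fix a sequence of samples, and all statements refer to sufficiently large $n$.
The dimension $d\ge1$ is fixed.
The priors may be improper.
Both the priors and the estimand may depend on $n$ and $\bx$, and a
vector-valued estimand is treated componentwise.

\subsection{Definitions}

Put $h(\theta)=-n^{-1}\log p(\bx|\theta)$, abbreviate $\hat\theta_{ML}$ to
$\hat\theta$, and let $B_\delta$ be the open ball with center $\hat\theta$ and
radius $\delta$.
We suppose that $B_\varepsilon\subset\Theta$ for some $\varepsilon>0$ free of
$n$, and that the likelihood and the priors are positive on this ball.
For a scalar, vector or matrix function $u$, we write $u\in\cU^k$ if $u$ and its
partial derivatives up to order $k$ are continuous on $B_\varepsilon$ and bounded
there uniformly in $n$.
Let $J$ be the indicator function of $\Theta\setminus B_{\varepsilon/2}$.
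Our regularity conditions are the following.
\begin{itemize}
\item[(C1)] $g,\ \nabla h\in\cU^4$ and $\nabla\log\pi_r,\ \nabla\log\pi_N\in\cU^2$.
\item[(C2)] The eigenvalues of $\nabla^2h$ on $B_\varepsilon$ are at least $c$,
for some $c>0$ free of $n$.
\item[(C3)] Under each of $\pi_N$ and $\pi_A$ the posterior is proper, $g$ is
integrable, and both $\E[J]$ and $\E[gJ]$ are $O(1/n^2)$.
\end{itemize}
Yanagimoto and Miyata assume the conditions for the Laplace approximation
without listing them.
We check in Subsection 2.3 that the customary form of those conditions implies
(C1)--(C3).

For a function $u$ on $B_\varepsilon$, denote its average along the segment from
$\hat\theta$ to $\theta$ by
\[
\overline{u}(\theta)\,=\,\int_0^1u\big(\hat\theta+t(\theta-\hat\theta)\big)\,dt .
\]
The matrix $H=\overline{\nabla^2h}$ is symmetric, and its eigenvalues are at
least $c$ by (C2).
Let $\chi$ be a fixed smooth function of $\theta-\hat\theta$ that equals $1$ on
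$B_{\varepsilon/2}$ and has compact support in $B_\varepsilon$.

\begin{definition}
The \emph{quotient field} of a real function $f\in\cU^1$ is
\[
v_f\,=\,\chi\,H^{-1}\,\overline{\nabla f},
\]
extended by zero outside $B_\varepsilon$.
Any product containing $v_f$ is also taken to be zero there.
\end{definition}

\subsection{Asymptotic relations}

\begin{lemma}\label{lem}
Assume (C1)--(C3).
Let $f\in\cU^k$ with $2\le k\le4$, where either $f=g$ or $f$ vanishes outside
$B_\varepsilon$.
Then $v_f\in\cU^{k-1}$ and
\begin{equation}
v_f\cdot\nabla h\,=\,\chi\,\{f-f(\hat\theta)\}.
\label{divide}
\end{equation}
Under either prior $\pi\in\{\pi_N,\pi_A\}$,
\begin{equation}
\E[f]-f(\hat\theta)\,=\,\frac1n\,\E[\,\dv v_f+v_f\cdot\nabla\log\pi\,]+O(1/n^2),
\label{parts}
\end{equation}
and in particular
\begin{equation}
\E[f]\,=\,f(\hat\theta)+O(1/n).
\label{rough}
\end{equation}
\end{lemma}

\begin{proof}
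Differentiation under the integral sign gives $H\in\cU^3$ and
$\overline{\nabla f}\in\cU^{k-1}$.
Since $\det H\ge c^d$, Cramer's rule gives $H^{-1}\in\cU^3$, and so
$v_f\in\cU^{k-1}$.
As $\nabla h(\hat\theta)=0$, the fundamental theorem of calculus shows that, on
$B_\varepsilon$,
\[
\nabla h(\theta)=H(\theta)(\theta-\hat\theta),\qquad
f(\theta)-f(\hat\theta)=\overline{\nabla f}(\theta)\cdot(\theta-\hat\theta).
\]
Eliminating $\theta-\hat\theta$ gives \eqref{divide}.

The field $\pi e^{-nh}v_f$ is continuously differentiable with compact support,
so its divergence integrates to zero.
By \eqref{divide}, this says that
\[
\E[\,\dv v_f+v_f\cdot\nabla\log\pi\,]\,=\,n\,\E[\,\chi\{f-f(\hat\theta)\}\,].
\]
The function $(1-\chi)\{f-f(\hat\theta)\}$ differs from $fJ$ by at most a constant
times $J$, so its posterior mean is $O(1/n^2)$ by (C3).
This proves \eqref{parts}.
The integrand on the right side of \eqref{parts} is uniformly bounded, which
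gives \eqref{rough}.
\end{proof}

\begin{theorem}[Yanagimoto and Miyata, 2024]\label{thm}
Under (C1)--(C3) and \eqref{close}, the relation \eqref{main} holds.
\end{theorem}

\begin{proof}
Put
\[
a=\dv v_g+v_g\cdot\nabla\log\pi_N,\qquad b=v_g\cdot\nabla\log\pi_r .
\]
Both functions belong to $\cU^2$ and vanish outside $B_\varepsilon$.
By \eqref{close} the mode $\hat\theta_r$ lies in $B_{\varepsilon/2}$, so that
$\chi(\hat\theta_r)=1$ and
$\nabla h(\hat\theta_r)=n^{-1}\nabla\log\pi_r(\hat\theta_r)$.
Take $f=g$ in \eqref{parts} under each prior, and in \eqref{divide} at the point
$\hat\theta_r$:
\begin{align*}
\E^A[g]-g(\hat\theta)&\,=\,n^{-1}\E^A[a+b]+O(1/n^2),\\
\E^N[g]-g(\hat\theta)&\,=\,n^{-1}\E^N[a]+O(1/n^2),\\
g(\hat\theta_r)-g(\hat\theta)&\,=\,n^{-1}b(\hat\theta_r).
\end{align*}
By \eqref{rough} and \eqref{close}, the numbers $\E^A[a+b]$, $\E^N[a]$ and
$b(\hat\theta_r)$ are within $O(1/n)$ of $a(\hat\theta)+b(\hat\theta)$,
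$a(\hat\theta)$ and $b(\hat\theta)$, respectively.
Subtracting the last two lines from the first gives \eqref{main}.
\end{proof}

The corollary drawn by Yanagimoto and Miyata can be read off from \eqref{main}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, let $0<\alpha\le2$.
Then $\E^A[g]-g(\hat\theta_r)=O(n^{-\alpha})$ if and only if
$\E^N[g]-g(\hat\theta_{ML})=O(n^{-\alpha})$.
\end{corollary}

\subsection{Role of the regularity conditions}

We now confirm that the shorter proof does not come from stronger hypotheses.
The customary assumptions for a Laplace expansion with remainder $O(1/n^2)$ take
the following form; compare Kass, Tierney and Kadane (1990).
\begin{itemize}
\item[(L1)] $\nabla h\in\cU^5$ and $g,\pi_r,\pi_N\in\cU^4$, and the priors are
uniformly bounded away from zero on $B_\varepsilon$.
\item[(L2)] $\det\nabla^2h(\hat\theta)$ is bounded away from zero.
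\item[(L3)] For $\pi\in\{\pi_N,\pi_A\}$ and $q\in\{\pi,g\pi\}$, the function
$qe^{-nh}$ is integrable and, for each fixed $\delta\in(0,\varepsilon)$,
\[
\{\det n\nabla^2h(\hat\theta)\}^{1/2}\int_{\Theta\setminus B_\delta}
q(\theta)\,e^{-n\{h(\theta)-h(\hat\theta)\}}\,d\theta\,=\,O(1/n^2).
\]
\end{itemize}

\begin{proposition}
Conditions (L1)--(L3) imply (C1)--(C3), possibly with a smaller $\varepsilon$.
\end{proposition}

\begin{proof}
Condition (C1) is immediate.
The eigenvalues of $\nabla^2h(\hat\theta)$ are nonnegative and bounded, and their
product is bounded away from zero.
Hence each of them is bounded away from zero.
The bound on the third derivatives of $h$ then gives (C2) on a smaller ball of
fixed radius.
Finally, $n\{h-h(\hat\theta)\}$ is bounded on $B_{1/\sqrt n}$, so
$\int\pi e^{-n\{h-h(\hat\theta)\}}d\theta$ is at least a positive constant times
$n^{-d/2}$.
Dividing the integrals in (L3), with $\delta=\varepsilon/2$, by this one gives (C3).
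\end{proof}

The same holds when (L3) is centered at a point
$\tilde\theta=\hat\theta+O(1/n)$, such as an asymptotic mode, or when the prior is
absorbed into the exponent.
The normalization then changes by a factor bounded away from zero and infinity.
Moreover, the ball of radius $\delta/2$ about $\tilde\theta$ lies in $B_\delta$,
and $g$ is bounded between the two balls.

\section{Examples}

The first example shows that the order in \eqref{main} cannot be improved.
The second recovers the application to the conditional MLE.

\begin{example}[Normal distribution]
Take a sample from $\N(\theta,I_d)$ whose mean $\bar x$ stays bounded, and choose
$\pi_N=1$, $\pi_r=\exp\theta_1$ and $g=\theta_1^3$.
Then $\hat\theta=\bar x$ and $\hat\theta_r=\bar x+(1/n,0,\dots,0)^\top$.
The posteriors under $\pi_N$ and $\pi_A$ are $\N(\hat\theta,I_d/n)$ and
$\N(\hat\theta_r,I_d/n)$, and (C1)--(C3) hold.
We find
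\[
\E^A[g]-g(\hat\theta_r)=\frac3n\Big(\bar x_1+\frac1n\Big),\qquad
\E^N[g]-g(\hat\theta)=\frac3n\,\bar x_1 .
\]
The remainder in \eqref{main} is exactly $3/n^2$.
\end{example}

\begin{example}[Exponential family]
Keep the assumptions of Theorem \ref{thm}.
Its proof gives $\E^N[g]-g(\hat\theta)=a(\hat\theta)/n+O(1/n^2)$.
The value $a(\hat\theta)$ was not needed there, but it is easy to find in any model.
Let subscripts on $g$ and $h$ denote partial derivatives, and put
$(h^{ij})=(\nabla^2h)^{-1}$.
At $\hat\theta$ we have $\overline u=u$ and $\partial_j\overline u=\partial_ju/2$.
Together with $\partial_jH^{-1}=-H^{-1}(\partial_jH)H^{-1}$, this gives
$a(\hat\theta)=K(\hat\theta)$, where
\begin{equation}
K\,=\,\frac12\sum_{i,j}h^{ij}g_{ij}
+\sum_{i,j}g_ih^{ij}\Big\{\partial_j\log\pi_N-\frac12\sum_{k,l}h^{kl}h_{klj}\Big\}.
\label{coef}
\end{equation}
The term in braces equals $\partial_j\log\{\pi_N/(\det\nabla^2h)^{1/2}\}$.

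Now let $\theta$ be the canonical parameter of an exponential family, let $g$ be
one of its components, and let $\pi_N$ be the Jeffreys prior.
Then $\pi_N\propto(\det\nabla^2h)^{1/2}$, so $K=0$ and
$\E^N[g]=g(\hat\theta)+O(1/n^2)$, as in Yanagimoto and Ohnishi (2021).
Corollary \ref{cor} gives $\E^A[g]=g(\hat\theta_r)+O(1/n^2)$.

Suppose further that $\theta=(\xi,\psi)$ and that the density splits into a
marginal and a conditional part,
$p(\bx|\theta)=pm(t|\xi,\psi)\,pc(\bx|t,\psi)$.
Yanagimoto and Miyata choose $\pi_r=1/\max_\xi pm(t|\xi,\psi)$.
Maximizing $p(\bx|\theta)\pi_r$ over $\xi$ leaves $pc(\bx|t,\psi)$, so the
$\psi$-component of $\hat\theta_r$ is the conditional MLE $\hat\psi_{CML}$.
Thus $\E^A[\psi]=\hat\psi_{CML}+O(1/n^2)$.
\end{example}

\section{Extensions}

\subsection{Expansion about another estimator}

The expansion from which the original proof starts is a further consequence of
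Lemma \ref{lem}.
Let $\tilde\theta=\hat\theta+O(1/n)$, so that $\nabla h(\tilde\theta)=O(1/n)$.
By \eqref{divide},
$g(\tilde\theta)-g(\hat\theta)=v_g(\tilde\theta)\cdot\nabla h(\tilde\theta)$.
The fields $v_g$ and $(\nabla^2h)^{-1}\nabla g$ agree at $\hat\theta$, and they
belong to $\cU^1$, as does the function $K$ in \eqref{coef}.
Therefore
\[
\E^N[g]-g(\tilde\theta)\,=\,
\Big[\frac Kn-\sum_{i,j}g_ih^{ij}h_j\Big]_{\theta=\tilde\theta}+O(1/n^2).
\]
This is Lemma 2.1 of Yanagimoto and Miyata (2024), which they derive from
Miyata (2004).

\subsection{Weaker forms of the assumptions}

Condition \eqref{close} can be replaced by $\hat\theta_r\in B_\varepsilon$.
Indeed, the equation for the mode then reads
$H(\hat\theta_r)(\hat\theta_r-\hat\theta)=n^{-1}\nabla\log\pi_r(\hat\theta_r)$,
and \eqref{close} follows from (C1) and (C2).

The constants in Subsection 2.2 depend only on $d$, $\varepsilon$ and the
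constants in the hypotheses.
Suppose that for each $\eta>0$ the hypotheses hold, with nonrandom constants
depending on $\eta$, on events of probability at least $1-\eta$ for all large $n$.
Applying the proof on these events gives \eqref{main} with remainder $O_p(1/n^2)$.
This is the form used in Miyata and Yanagimoto (2024).

\section{Discussions}

We close by comparing the proof with two lines of earlier work.

\subsection{Laplace approximation}

The usual proof of a second-order expansion rescales $\theta$ by $\sqrt n$ and
expands the exponent, the exponential and the prior.
It then evaluates normal moments, removes the odd terms by symmetry, and divides
one series by another.
The remainder must also be controlled between the shrinking neighborhood of the
mode and a ball of fixed radius.
Kass (n.d.) points out that this step was not spelled out in Kass, Tierney and
Kadane (1990), and indicates how it is supplied.
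To reach \eqref{main}, Yanagimoto and Miyata use such an expansion about an
asymptotic mode and compare its coefficients at two points.

None of these steps occurs in Subsection 2.2.
The identity \eqref{divide} is exact on a ball of fixed radius, and integration
by parts is carried out under the posterior itself, so the normalizing constant
is never expanded.
Each use of Lemma \ref{lem} gains a full factor $1/n$.
Applying it first to $g$, and then to $a$ and $a+b$, gives the remainder
$O(1/n^2)$.

\subsection{Integration by parts}

The ingredients of Lemma \ref{lem} are known.
The representation by an average along a segment is Hadamard's lemma.
The reduction of an integrand modulo the gradient of the exponent belongs to the
classical methods cited in Section 1; see Crew and Feldbrugge (2026) for a recent
use with polynomial phases.
In Bayesian asymptotics, Weng and Woodroofe (2000) derive posterior expansions
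from Stein's identity after transforming the likelihood to a normal form.
Fischer et al.\ (2022) and Rosa (2026) use Stein's method for normal
approximation of posteriors, and Rosa also corrects a functional by the inner
product of a vector field with the score.
Yano (2026) treats means and modes in one framework, regarding the posterior and
the point mass at a mode as invariant measures at temperatures one and zero.

The present proof is short because its vector field solves \eqref{divide}
exactly and is the same for every prior.
A posterior mean then allows $n\,v_g\cdot\nabla h$ to be replaced by
$\dv v_g+v_g\cdot\nabla\log\pi$, while evaluation at a posterior mode allows it to
be replaced by $v_g\cdot\nabla\log\pi$.
In both cases, multiplying the prior by $\pi_r$ adds the same term $b$.

\section*{References}
\begin{list}{}{\leftmargin .28in \itemindent -.25in \itemsep 0in \parsep 0in}
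\item Bleistein, N., 1966.
Uniform asymptotic expansions of integrals with stationary point near algebraic
singularity. Comm. Pure Appl. Math. 19, 353--370.
\item Crew, S., Feldbrugge, J., 2026.
Asymptotic evaluation of multidimensional oscillatory integrals. arXiv:2610.22767.
\item Fischer, A., Gaunt, R.E., Reinert, G., Swan, Y., 2022.
Normal approximation for the posterior in exponential families. arXiv:2209.08806.
\item H\"ormander, L., 1983.
The Analysis of Linear Partial Differential Operators I. Springer, Berlin.
\item Kass, R.E., n.d.
Online note on Kass, Tierney and Kadane (1990).
\texttt{stat.cmu.edu/\textasciitilde kass/validity.html}.
\item Kass, R.E., Tierney, L., Kadane, J.B., 1990.
The validity of posterior expansions based on Laplace's method.
Bayesian and Likelihood Methods in Statistics and Econometrics
(S. Geisser et al., eds), North-Holland, Amsterdam, 473--488.
\item Miyata, Y., 2004.
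Fully exponential Laplace approximations using asymptotic modes.
J. Am. Statist. Assoc. 99, 1037--1049.
\item Miyata, Y., Yanagimoto, T., 2024.
Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673.
\item Okudo, M., Yano, K., 2023.
Matching prior pairs connecting maximum a posteriori estimation and posterior
expectation. arXiv:2312.09586.
\item Rosa, P., 2026.
Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.
\item Weng, R.C., Woodroofe, M., 2000.
Integrable expansions for posterior distributions for multiparameter exponential
families with applications to sequential confidence levels.
Statist. Sinica 10, 693--713.
\item Yanagimoto, T., Miyata, Y., 2024.
A pair of novel priors for improving and extending the conditional MLE.
J. Statist. Plann. Inf. 231, 106117.
Our citations refer to the 2022 preprint, arXiv:2207.03092.
\item Yanagimoto, T., Ohnishi, T., 2021.
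A characterization of Jeffreys' prior with its implications to likelihood
inference. Pioneering Works on Distribution Theory (N. Hoshino et al., eds),
Springer, 103--121.
\item Yano, S., 2026.
Invariant measures as estimators: second-order stochastic expansions and bias
reduction. arXiv:2609.39355.
\end{list}

\end{document}
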